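\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{natbib}
\usepackage{algorithm}
\usepackage{algorithmic}

\newcommand{\R}{{\mathbb R}}
\newcommand{\e}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\Ec}{\mathcal E}
\newcommand{\tf}{\tilde f}
\newcommand{\tg}{\tilde g}

\newtheorem{Th}{Theorem}[section]
\newtheorem{Cor}{Corollary}[section]
\newtheorem{Lm}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Def}{Definition}[section]

\title{A Short Convergence Proof for the Non-Convex Composite Gradient Method With Inexact Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Dvurechensky's convergence theorem for an adaptive gradient method for composite non-convex problems. The proof keeps the full setting: an arbitrary norm and prox-function, an inexact oracle, an inexact prox-mapping, and both controlled and uncontrolled errors. All constants are unchanged, and no auxiliary lemma is needed. We view the method as a single sequence of accepted and rejected trials. The rate comes from adding two inequalities for each accepted trial, and the number of trials is read off the final value of the step parameter. The same view improves the constant in the H\"older-smooth case. We also show that the estimate of the theorem is attained for every number of iterations.
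\end{abstract}

\section*{Introduction}

This paper concerns the problem
\begin{equation}
\min_{x\in X\subseteq\Ec}\{\psi(x):=f(x)+h(x)\},
\label{eq:problem}
\end{equation}
in which the set $X$ is closed and convex and the function $h$ is convex. The function $f$ may be non-convex and is accessible only through approximate values and approximate quadratic upper bounds. \citet{D17} proposed an adaptive gradient method for \eqref{eq:problem}. His main theorem bounds the norm of the generalized gradient mapping and the total work of the line search. Our aim is to prove this theorem more simply.

The oracle model goes back to \citet{DGN14}, who treated convex problems. Line search with an additive tolerance was used by \citet{N15} to obtain methods that adapt to H\"older smoothness. For non-convex composite problems with exact gradients, \citet[Lemma 1 and Theorem 1]{GLZ16} first estimate the pairing of the gradient with the gradient mapping, and then rewrite the quadratic upper bound in terms of that mapping. \citet{B16} extended their approach to an inexact oracle with an unknown smoothness constant. \citet{D17} takes the same route, with an inexact version of the lemma, and counts the line-search steps iteration by iteration, following \citet{NP06}. His is the only proof we know in this generality. A survey of the area is given by \citet{DD20}.

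More direct decrease estimates are known in other settings. \citet[Lemma 4.1 and Remark 4.1]{BSTV18} add the optimality inequality of a Bregman step to the upper bound for the smooth part, with all computations exact. \citet[Theorem 1]{NGN24} allow inexact gradients, but use exact function values and an exact Euclidean prox-mapping. In both results the step size is chosen from a known smoothness constant.

We keep the classical principle behind all these proofs, which is to sum a one-step decrease of the objective. We also borrow two devices. The first is to compare the proximal point with the current point, as in \citet{GLZ16} and \citet{BSTV18}. The second is to count successful and unsuccessful steps over the whole run, as \citet{CGT11} do for adaptive regularization. The paper contributes the following.
\begin{enumerate}
\item We prove the full theorem (Theorem~\ref{Th:main}) directly from the definitions. The gradient-mapping lemma, the rewriting of the upper bound to fit that lemma, and the counters of the inner loops all become unnecessary.
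\item For H\"older exponent $\nu$, we replace the factor $2^{(1+3\nu)/(2\nu)}$ in the resulting rate by $4$ (Corollary~\ref{Cor:holder}).
\item We give an example in which the estimate of the theorem is an equality (Lemma~\ref{Lm:sharp}).
\end{enumerate}
The proof of the theorem does not depend on the last two items.

Section~\ref{S:oracle} recalls the oracle. Section~\ref{S:method} contains the method, the theorem and its proof, followed by the corollary and the example.

\textbf{Notation.} The space $\Ec$ is real and finite-dimensional, with an arbitrary norm $\|\cdot\|$. Its dual $\Ec^*$ has the dual norm $\|\cdot\|_*$, and $\la\cdot,\cdot\ra$ is the pairing between them.

\section{Inexact Oracle}
\label{S:oracle}

\begin{Def}[\citealp{D17}]
\label{D:oracle}
Fix an uncontrolled error $\delta_u\ge0$. Given $x\in X$ and a controlled error $\delta>0$, an \emph{inexact first-order oracle} for $f$ returns $\tf(x,\delta)\in\R$ and $\tg(x,\delta)\in\Ec^*$ such that
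\begin{align}
&|f(x)-\tf(x,\delta)|\le\delta+\delta_u, \label{eq:value}\\
&f(y)\le\tf(x,\delta)+\la\tg(x,\delta),y-x\ra+\frac{L(\delta)}{2}\|y-x\|^2+\delta+\delta_u
\quad\text{for all }y\in X, \label{eq:upper}
\end{align}
where $0<L(\delta)<\infty$.
\end{Def}

The definition printed in \citet{D17} has the opposite sign at the linear term of \eqref{eq:upper}. This is a misprint: the proof there uses \eqref{eq:upper} as written here.

The main examples are functions whose gradient is H\"older-continuous with exponent $\nu\in(0,1]$ and constant $L_\nu>0$. For them one can take
\begin{equation}
L(\delta)=\left(\frac{2\theta}{\delta}\right)^{\theta}L_\nu^{\frac{2}{1+\nu}},
\qquad \theta:=\frac{1-\nu}{1+\nu},
\label{eq:holder}
\end{equation}
see \citet{N15} and \citet{D17}. With the convention $0^0=1$, the case $\nu=1$ is that of a constant $L(\delta)$.

\section{Adaptive Gradient Method and Its Convergence}
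\label{S:method}

A \emph{prox-function} is a continuous convex function $d$ on $X$ with two properties. It has a continuous selection of subgradients $d'$ on the set $X^0\subseteq X$ where subgradients exist, and
\[
V[x](y):=d(y)-d(x)-\la d'(x),y-x\ra\ge\tfrac12\|y-x\|^2,\qquad x\in X^0,\ y\in X.
\]
In particular, for $x,w\in X^0$,
\begin{equation}
\la d'(w)-d'(x),w-x\ra=V[x](w)+V[w](x)\ge\|w-x\|^2.
\label{eq:mono}
\end{equation}
A step of the method approximately minimizes $\la g,u\ra+MV[x](u)+h(u)$ over $u\in X$, in the sense of the next definition.

\begin{Def}[\citealp{D17}]
\label{D:prox}
Fix an uncontrolled error $\delta_{pu}\ge0$, and let $x\in X^0$, $g\in\Ec^*$, $M>0$, $\delta>0$. A point $w\in X^0$ is an \emph{inexact composite prox-mapping} for $(x,g,M,\delta)$ if, for some $p\in\partial h(w)$,
\begin{equation}
\la g+M[d'(w)-d'(x)]+p,\,u-w\ra\ge-\delta-\delta_{pu}\quad\text{for all }u\in X.
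\label{eq:prox}
\end{equation}
Such a point is assumed to be computable for any input.
\end{Def}

Algorithm~\ref{Alg} is the method of \citet{D17}, written with one loop. We call a pass through the loop a \emph{trial}, so each trial checks \eqref{eq:test} once. An \emph{iteration} ends when a trial is accepted.

\begin{algorithm}[ht]
\caption{Adaptive gradient method, trial by trial}
\label{Alg}
\begin{algorithmic}[1]
\REQUIRE $\e>0$, $L_0>0$, $x_0\in X^0$, errors $\delta_u,\delta_{pu}$, prox-function $d$.
\STATE Put $k=0$ and $M=L_0$.
\REPEAT
\STATE Put $x=x_k$, $\delta=\e/(20M)$ and $g=\tg(x,\delta)$.
\STATE Find an inexact composite prox-mapping $w$ for $(x,g,M,\delta)$ and check whether
\begin{equation}
\tf(w,\delta)-\tf(x,\delta)\le\la g,w-x\ra+\frac M2\|w-x\|^2+2(\delta+\delta_u).
\label{eq:test}
\end{equation}
\STATE If so, \emph{accept}: put $x_{k+1}=w$ and $M_k=M$, increase $k$ by one, and halve $M$.
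\STATE Otherwise, \emph{reject}: double $M$.
\UNTIL{$k\ge1$ and $\min_{0\le i<k}\|M_i(x_i-x_{i+1})\|\le\e$}
\ENSURE $x_{K+1}$, where $K$ attains this minimum.
\end{algorithmic}
\end{algorithm}

The original nested loops perform exactly these trials. There, iteration $0$ starts from $L_0$, iteration $k\ge1$ starts from $M_{k-1}/2$, and the parameter is doubled after each failure. The tolerance of the test is $\e/(10M)+2\delta_u=2(\delta+\delta_u)$. The minimum is printed there over $1\le i\le k$, which involves a point not yet computed. We use the range $0\le i<k$, as the original proof does.

\begin{Th}[\citealp{D17}]
\label{Th:main}
Let $f$ have an inexact first-order oracle, and suppose that for all $c_1,c_2>0$ some integer $i\ge0$ satisfies $2^ic_1\ge L\bigl(\frac{c_2}{2^ic_1}\bigr)$. Let $\psi\ge\psi^*>-\infty$ on $X$. Then every iteration of Algorithm~\ref{Alg} is finite. After $N\ge1$ iterations, the number $G:=\min_{0\le k<N}\|M_k(x_k-x_{k+1})\|$ satisfies
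\begin{equation}
G^2\le\left(\sum_{k=0}^{N-1}\frac1{2M_k}\right)^{-1}\bigl(\psi(x_0)-\psi^*+N(4\delta_u+\delta_{pu})\bigr)+\frac\e2,
\label{eq:rate}
\end{equation}
and the total number of checks of \eqref{eq:test} is
\begin{equation}
T=2N-1+\log_2\frac{M_{N-1}}{L_0}.
\label{eq:count}
\end{equation}
\end{Th}

\begin{proof}
A trial with $M\ge L(\delta)$ is accepted, since \eqref{eq:value} at $w$ and \eqref{eq:upper} with $y=w$ then give \eqref{eq:test}. So every iteration is finite: apply the assumption with $c_1$ equal to the iteration's first value of $M$ and $c_2=\e/20$.

Of the $T$ trials, $N$ halve $M$ and $T-N$ double it. Hence $M_{N-1}/2=2^{T-2N}L_0$, which is \eqref{eq:count}.

For an accepted trial, with $s=w-x$, we have
\begin{align}
f(w)-f(x)&\le\la g,s\ra+\tfrac M2\|s\|^2+4(\delta+\delta_u), \label{eq:f}\\
h(w)-h(x)\le\la p,s\ra&\le-\la g,s\ra-M\|s\|^2+\delta+\delta_{pu}. \label{eq:h}
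\end{align}
The first line is \eqref{eq:test} with \eqref{eq:value} applied at $x$ and $w$. The second uses $p\in\partial h(w)$, and then \eqref{eq:prox} at $u=x$ together with \eqref{eq:mono}. Adding the two lines and using $5\delta=\e/(4M)$, we get
\[
\psi(x)-\psi(w)+4\delta_u+\delta_{pu}\ \ge\ \frac{\|Ms\|^2-\e/2}{2M}\ \ge\ \frac{G^2-\e/2}{2M}.
\]
Summing over the $N$ accepted trials $(x,w,M)=(x_k,x_{k+1},M_k)$ and using $\psi(x_N)\ge\psi^*$ gives \eqref{eq:rate}.
\end{proof}

Following $M$ from trial to trial also handles the smooth and H\"older-smooth cases together.

\begin{Cor}
\label{Cor:holder}
Let $\psi\ge\psi^*>-\infty$ on $X$, and let $L(\delta)$ be at most the right-hand side of \eqref{eq:holder} for some $\nu\in(0,1]$ and all $\delta>0$. Put
\[
\bar M=\left(\frac{40\theta}{\e}\right)^{\frac{1-\nu}{2\nu}}L_\nu^{\frac1\nu},
\qquad C=\max\{L_0,2\bar M\}.
\]
Then, after $N$ iterations,
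\[
G^2\le2C\left(\frac{\psi(x_0)-\psi^*}{N}+4\delta_u+\delta_{pu}\right)+\frac\e2,
\qquad T\le2N-1+\log_2\frac C{L_0}.
\]
\end{Cor}

\begin{proof}
Since $\theta<1$, the growth assumption of Theorem~\ref{Th:main} holds. In every trial $L(\delta)\le M^\theta\bar M^{1-\theta}$, so a trial with $M\ge\bar M$ is accepted. Thus $M$ is doubled only when $M<\bar M$, and it never exceeds $C$. Insert $M_k\le C$ into \eqref{eq:rate} and \eqref{eq:count}.
\end{proof}

For $L_0\le2\bar M$ we have $2C=4\bar M$. This gives both corollaries of \citet{D17}, with $4$ in place of the factor $2^{(1+3\nu)/(2\nu)}$, which is unbounded as $\nu\to0$. Some upper bound on $L_0$ is implicit in those corollaries, because their bounds on $T$ become negative for large $L_0$.

We finish by showing that the proof of Theorem~\ref{Th:main} loses nothing. The example has a linear objective on a constrained set. This is a familiar type of worst case for inexact proximal methods, see, e.g., \citet[Appendix E]{BTB20}.

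\begin{Lm}
\label{Lm:sharp}
For any $N\ge1$, $\e,L_0>0$ and $\delta_u,\delta_{pu}\ge0$, there are a problem satisfying the assumptions of Theorem~\ref{Th:main} and a run of Algorithm~\ref{Alg} for which \eqref{eq:rate} is an equality.
\end{Lm}

\begin{proof}
For $0\le k<N$, put
\[
M_k=2^{-k}L_0,\qquad \delta_k=\frac{\e}{20M_k},\qquad
a_k=\frac{G^2-\e/2}{2M_k}-4\delta_u-\delta_{pu},
\]
where $G>\e$ is so large that all $a_k\ge0$. Let $b_0,\dots,b_{N-1}$ be the standard basis of $\R^N$, and let $x^{(k)}$ denote the coordinates of $x$. Take
\[
X=[0,1]^N,\quad \|x\|^2=\sum_{k=0}^{N-1}\Bigl(\frac{Gx^{(k)}}{M_k}\Bigr)^2,\quad
d(x)=\tfrac12\|x\|^2,\quad f(x)=\la a,x\ra,\quad h=0,\quad\psi^*=0.
\]
Define $x_0=(1,\dots,1)$, $x_{k+1}=x_k-b_k$ and $g_k=(G^2/M_k-\delta_k-\delta_{pu})\,b_k$.

Let the oracle return the exact pair $(f(x),a)$, except at the following $2N$ distinct inputs:
\[
(x_k,\delta_k)\mapsto\bigl(f(x_k)+\delta_k+\delta_u,\ g_k\bigr),\qquad
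(x_{k+1},\delta_k)\mapsto\bigl(f(x_{k+1})-\delta_k-\delta_u,\ a\bigr).
\]
Condition \eqref{eq:value} holds, and it implies \eqref{eq:upper} whenever the returned vector is $a$. Choose a constant $L>\max_k\|a-g_k\|_*^2/(4\delta_k)$. Young's inequality gives
\[
\la a-g_k,y-x_k\ra\le\tfrac L2\|y-x_k\|^2+2\delta_k,
\]
so \eqref{eq:upper} also holds at $(x_k,\delta_k)$. Hence the oracle is valid with $L(\delta)\equiv L$.

Consider the trial with $x=x_k$ and $M=M_k$. For $w=x_{k+1}$ and $p=0$, the left-hand side of \eqref{eq:prox} equals $-(\delta_k+\delta_{pu})u^{(k)}\ge-\delta_k-\delta_{pu}$. So the prox-mapping may return $x_{k+1}$. Both sides of \eqref{eq:test} then equal
\[
-\frac{G^2}{2M_k}+3\delta_k+2\delta_u+\delta_{pu},
\]
so the trial is accepted and $M$ is halved. Since $\|M_k(x_k-x_{k+1})\|=G>\e$, the method does not stop, and by induction it produces $x_1,\dots,x_N$. Finally,
\[
\psi(x_0)-\psi^*=\sum_{k=0}^{N-1}a_k=\Bigl(G^2-\frac\e2\Bigr)\sum_{k=0}^{N-1}\frac1{2M_k}-N(4\delta_u+\delta_{pu}),
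\]
which is equality in \eqref{eq:rate}.
\end{proof}

\section*{Conclusion}

The rate in Dvurechensky's theorem follows from the two inequalities \eqref{eq:f} and \eqref{eq:h}, in whose sum the inexact gradient cancels. The number of checks follows because each trial either halves or doubles one number. This argument covers the theorem in its original generality and gives a smaller constant for H\"older-smooth problems. The estimate \eqref{eq:rate} is attained, so none of its coefficients can be decreased with the others held fixed.

\end{document}
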